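# Orbits on 4-Tuples and the Accuracy of Lifted Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The automorphism group of a graphical model makes its variational relaxations smaller. We give a condition on the group under which they are also accurate. Consider models with bounded factor arity, number of states and number of distinct factor tables, whose automorphism group has a bounded number of orbits on 4-tuples of variables. We prove that for every $\varepsilon>0$, one level of the lifted Sherali-Adams hierarchy approximates the minimum (MAP) cost of all such models within a factor $1+\varepsilon$. The costs may be any nonnegative numbers or hard constraints, and the size of the lifted program is bounded independently of the number $n$ of variables. With a concave entropy bound, the hierarchy also approximates the log-partition function within $\varepsilon(n+|\log Z|)$. For relational models the condition is necessary: a class of domain symmetry groups admits such a uniform MAP guarantee if and only if its number of orbits on 4-tuples is bounded, and 4 cannot be replaced by 3. The proof uses the structure theory of Cherlin and Hrushovski, and hence the classification of finite simple groups. It gives no explicit level and no efficient construction of a ground assignment.

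## 1 Introduction

Low tree-width and symmetry are two standard reasons for inference to be easy. For tree-width there is a precise guarantee: the Sherali-Adams relaxation on clusters of $w+1$ variables is exact on every model of tree-width $w$ [23]. This paper asks which groups give a comparable guarantee for symmetry.

Bui, Huynh and Riedel [3] defined the automorphism group of a graphical model and showed that its orbits lift the marginal polytope and the usual outer bounds. Later work lifted higher Sherali-Adams levels [1, 18] and tree-reweighted entropy bounds [4]. These results say that a lifted relaxation has the same value as its ground version. They do not say how far that value is from the truth. Exact answers are too much to expect in general, since model counting is $\#\mathrm P_1$-hard for a fixed three-variable sentence, although every renaming of the domain is a symmetry [2].

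We show that accuracy is controlled by *the number of orbits on 4-tuples*. Fix a bound on this number, and on the arity, the number of states and the number of factor tables. Then the lifted hierarchy converges to the true MAP cost in relative error, uniformly over the group, the size of the model and the weights. Nothing else is assumed about the group. The result covers bounded-depth wreath products of symmetric groups, the affine and classical groups over a fixed finite field, and their actions on tuples and subspaces of bounded size.

Accuracy guarantees for a constant level are known for dense models [12, 24], including their partition functions [19], and for the pliable classes of [20]. For the full symmetric group, additive guarantees follow from finite de Finetti theorems [9]. Their relational version is due to Kuželka et al. [16], and is the closest work to ours. Dantchev and Martin [8] bound the level needed to refute contradictory first-order principles, and Faenza et al. [10] compare hierarchies on polytopes with multiply transitive symmetry.

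The rounding method of [16] maps the large domain onto a small one and copies a solution back. As its authors note, this can violate hard constraints. For other groups a suitable map need not even exist (Example 1). Our argument runs in the opposite direction and obtains a solution by restricting pseudo-solutions of *larger* models. It combines the monotonicity behind the existence of Turán densities [15] with a well-quasi-ordering that follows from the work of Cherlin and Hrushovski [6]. As in other algorithmic uses of well-quasi-orderings [11], the constants are not explicit.

The paper has three parts. In the first (Sections 3 and 4), we prove a rounding theorem for groups with few orbits. In the second (Sections 5 and 6), we apply it to MAP costs, partition functions and marginals. In the third (Section 7), we prove the converse for relational models and show that few orbits on triples are not enough.

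## 2 Background on Permutation Groups with Few Orbits

A permutation group $\mathbb G$ on a finite set $V$ acts coordinatewise on $V^k$. We write $o_k(\mathbb G)$ for the number of orbits of this action. It is nondecreasing in $k$, and enlarging $\mathbb G$ cannot increase it.

A *structure* is a set with a list of relations, and its *language* is the list of their arities. An *embedding* of one structure in another is an injection that preserves each relation and its complement. A finite substructure $\mathfrak A$ of $\mathfrak M$ is *homogeneous* in $\mathfrak M$ if any two tuples of $\mathfrak A$ in the same $\mathrm{Aut}(\mathfrak M)$-orbit are related by an automorphism of $\mathfrak M$ that stabilizes $\mathfrak A$.

We use the following part of a theorem whose proof depends on the classification of finite simple groups.

**Theorem 1** (Cherlin and Hrushovski [6, Section 1.2, Theorem 6]). *Fix a finite language and an integer $r$. The finite structures $\mathfrak A$ in this language with $o_4(\mathrm{Aut}(\mathfrak A))\le r$ fall into finitely many families. For each family:*

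1. *Its members are homogeneous substructures of a single countable (possibly finite) structure, whose automorphism group has finitely many orbits on $k$-tuples for every $k$.*
2. *Each member $\mathfrak A$ has a dimension vector $\dim\mathfrak A\in\mathbb N^m$, where $m$ depends on the family. If $\dim\mathfrak A\le\dim\mathfrak B$ coordinatewise, then $\mathfrak A$ embeds in $\mathfrak B$.*

**Corollary 1.** *For the structures in Theorem 1:*

*(a) $o_k(\mathrm{Aut}(\mathfrak A))$ is bounded in terms of $k$, $r$ and the language;*

*(b) every infinite sequence of them has an infinite subsequence in which each term embeds in all later terms.*

*Proof.* A homogeneous substructure has no more orbits on $k$-tuples than the ambient structure, which gives (a). For (b), pass to a subsequence inside one family. Every infinite sequence in $\mathbb N^m$ has an infinite coordinatewise nondecreasing subsequence (Dickson's lemma). ∎

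## 3 The Lifted Sherali-Adams Hierarchy

### 3.1 Models and Their Lifting Groups

Let $V$ index $n$ variables with values in a set $\mathcal X$ of size $q$. For $x\in\mathcal X^V$ and $v\in V^t$, write $x_v=(x_{v_1},\dots,x_{v_t})$. A *model* consists of nonempty scope sets $R_1,\dots,R_d\subseteq V^t$ and cost tables $c_1,\dots,c_d:\mathcal X^t\to[0,\infty]$. Its cost function, partition function and MAP cost are

$$E(x)=\sum_{i=1}^d\sum_{v\in R_i}c_i(x_v),\qquad Z=\sum_x e^{-E(x)},\qquad \mathrm{OPT}=\min_x E(x).$$

When $Z>0$, it defines the distribution $\mathcal F(x)=e^{-E(x)}/Z$.

Any factor graph takes this form once each factor is divided by its largest entry, and relative errors always refer to the resulting nonnegative costs. Infinite costs are hard constraints, and we set $0\cdot\infty=0$. Tuples may repeat entries, so smaller arities are included. We assume $t\ge4$ throughout.

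The *lifting group* $\mathbb A$ is the automorphism group of the structure $(V;R_1,\dots,R_d)$. This is the form that the lifting group of [3] takes for tied tables. It does not depend on the numerical costs.

**Definition 1.** $\mathcal C(r,t,d,q)$ is the class of models with parameters $t,d,q$ whose lifting group satisfies $o_4(\mathbb A)\le r$.

To verify membership, it suffices to exhibit a subgroup of $\mathbb A$ with at most $r$ orbits on $V^4$.

**Example 1.** Let $V=\mathbb F_2^{2m}$ with a symplectic form $\omega$. Place factors on pairs $(u,v)$ and on triples $(u,v,u+v)$, with tables that depend on $\omega(u,v)$. By Witt's theorem, the orbit of a 4-tuple under $\mathrm{Sp}(2m,2)$ is determined by its linear dependencies and its values of $\omega$. So these models lie in one class $\mathcal C(r,4,4,q)$ for all $m$.

The $\pm1$ matrix $(-1)^{\omega(u,v)}$ has norm $\sqrt n$. Hence, under any map from $V$ to a set of bounded size, a random orthogonal pair and a random non-orthogonal pair have almost identically distributed images. No map onto a bounded submodel can therefore even approximately preserve the scope sets.

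### 3.2 Lifted Pseudo-Distributions

Let $\mathbb G$ be any permutation group on $V$, with orbits $O_1,\dots,O_\ell$ on $V^t$. A $\mathbb G$-invariant distribution $p$ on $\mathcal X^V$ has *lifted mean parameters*

$$\mu_{i,a}(p)=\Pr_p[X_v=a]\qquad(v\in O_i,\ a\in\mathcal X^t).$$

These vectors form the lifted marginal polytope. When $\mathbb G=\mathbb A$, put $\bar c_{i,a}=|O_i|\sum_{j:O_i\subseteq R_j}c_j(a)$. Then $\mathbb E_pE=\langle\bar c,\mu(p)\rangle$. Averaging a MAP assignment over the group gives

$$\mathrm{OPT}=\min_{p\text{ invariant}}\langle\bar c,\mu(p)\rangle.\tag{1}$$

**Definition 2.** A *pseudo-distribution of level* $k\ge t$ is a family $\tau$ of distributions $\tau_S$ on $\mathcal X^S$, one for each $S\subseteq V$ with $|S|\le k$, that agree on intersections. It is *$\mathbb G$-invariant* if $X_v$ and $X_{gv}$ have the same law for all $v\in V^k$ and $g\in\mathbb G$.

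An invariant pseudo-distribution has lifted mean parameters $\mu(\tau)$, defined as above. The lifted Sherali-Adams relaxation is

$$\mathrm{LP}_k=\min\{\langle\bar c,\mu(\tau)\rangle:\ \tau\text{ is }\mathbb A\text{-invariant of level }k\}.\tag{2}$$

Averaging over $\mathbb A$ preserves cost, so $\mathrm{LP}_k$ also equals the value of the ground relaxation, in which invariance is not required [3].

To write (2) explicitly, keep one distribution on $\mathcal X^k$ for each orbit on $V^k$. For each orbit representative $v$ and each map $\sigma:\{1,\dots,k\}\to\{1,\dots,k\}$, require the distribution for $v\circ\sigma$ to be the image of the one for $v$ under $a\mapsto a\circ\sigma$. Coordinates of infinite cost are set to zero, and an infeasible program has value $\infty$. There are $O(o_k(\mathbb A)(kq)^k)$ variables and constraints. By Corollary 1(a), this number is bounded on $\mathcal C(r,t,d,q)$ for each $k$.

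### 3.3 A Lifted Entropy Bound

List the node orbits of $\mathbb G$ in any fixed order $V_1,\dots,V_s$, and let $V_{<j}=V_1\cup\dots\cup V_{j-1}$. For a distribution $p$ on $\mathcal X^V$ and an invariant pseudo-distribution $\tau$ of level $k$, define

$$h_j(p)=\frac{H_p(X_{V_j}\mid X_{V_{<j}})}{|V_j|},\qquad 
\hat h_j(\tau)=\min_{\substack{|S|\le k\\ S\cap V_j\ne\emptyset}}\frac{H_{\tau_S}(X_{S\cap V_j}\mid X_{S\cap V_{<j}})}{|S\cap V_j|}.\tag{3}$$

Both lie in $[0,\log q]$. The chain rule gives $H(p)=\sum_j|V_j|h_j(p)$, and we set $\hat H(\tau)=\sum_j|V_j|\hat h_j(\tau)$.

Conditional entropy is continuous and concave in the joint distribution, so $h_j$, $\hat h_j$ and $\hat H$ are continuous and concave. Entropy bounds built from conditional entropies appear in [13, 19]. We normalize each orbit separately because orbit sizes may have different orders of magnitude.

**Lemma 1.** *If $\tau$ consists of the marginals of a $\mathbb G$-invariant distribution $p$, then $H(p)\le\hat H(\tau)$.*

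*Proof.* Fix $j$ and a set $S$ as in (3). Let $T=S\cap V_j$ and $U=S\cap V_{<j}$. By transitivity, the sets $gT$ with $g\in\mathbb G$ cover each point of $V_j$ exactly $|\mathbb G||T|/|V_j|$ times. Shearer's inequality [7] says that if a list of sets covers each coordinate $m$ times, then the sum of their entropies is at least $m$ times the joint entropy. Applying it conditionally on $X_{V_{<j}}$ gives

$$|\mathbb G||T|\,h_j(p)\le\sum_gH_p(X_{gT}\mid X_{V_{<j}})\le\sum_gH_p(X_{gT}\mid X_{gU})=|\mathbb G|\,H_p(X_T\mid X_U).$$

The second step uses $gU\subseteq V_{<j}$, and the last uses invariance. Thus $h_j(p)\le\hat h_j(\tau)$ for every $j$. ∎

## 4 Rounding Lifted Pseudo-Distributions

### 4.1 From Large Groups to Small Groups

The *orbit structure* of $\mathbb G$ is $\mathfrak S(\mathbb G)=(V;O_1,\dots,O_\ell,V_1,\dots,V_s)$. The next lemma converts a pseudo-distribution for a large orbit structure into a true distribution for a small one, with no loss.

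**Lemma 2.** *Let $\mathbb G$ act on $V$ and $\mathbb G'$ on $V'$. Suppose their orbit structures have the same language and $\mathfrak S(\mathbb G)$ embeds in $\mathfrak S(\mathbb G')$. For every $\mathbb G'$-invariant pseudo-distribution $\tau'$ of level at least $\max(t,|V|)$, there is a $\mathbb G$-invariant distribution $p$ on $\mathcal X^V$ with*

$$\mu(p)=\mu(\tau')\qquad\text{and}\qquad h_j(p)\ge\hat h_j(\tau')\ \text{ for all }j.$$

*Proof.* Identify $V$ with its image in $V'$, so that $O_i\subseteq O'_i$ and $V_j=V\cap V'_j$. The level is at least $|V|$, so $p_0=\tau'_V$ is a distribution on $\mathcal X^V$.

For every $v\in O_i$, the law of $X_v$ under $p_0$ is $\mu_{i,\cdot}(\tau')$, because $v\in O_i'$. Also, $S=V$ is one of the sets in the minimum (3) for $\tau'$, so $h_j(p_0)\ge\hat h_j(\tau')$.

Each element of $\mathbb G$ preserves every $O_i$ and every $V_j$. Hence each translate of $p_0$ has the same marginals on $t$-tuples and the same values $h_j$ as $p_0$. Let $p$ be the average of the translates. It is invariant and has the required marginals, and $h_j(p)\ge h_j(p_0)$ by concavity. ∎

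### 4.2 The Rounding Theorem

The following is a finite de Finetti theorem for arbitrary groups with few orbits. Its error is multiplicative, so it preserves zero probabilities.

**Theorem 2.** *For all $r$, $t\ge4$, $q$ and $\varepsilon>0$ there is a $k$ with the following property. Let $\mathbb G$ be any finite permutation group with $o_t(\mathbb G)\le r$, and let $\tau$ be a $\mathbb G$-invariant pseudo-distribution of level at least $k$. Then there is a $\mathbb G$-invariant distribution $p$ with*

$$\mu(p)\le(1+\varepsilon)\,\mu(\tau)\ \text{ coordinatewise},\qquad h_j(p)\ge\hat h_j(\tau)-\varepsilon\ \text{ for all }j.\tag{4}$$

*In particular, $H(p)\ge\hat H(\tau)-\varepsilon n$.*

*Proof.* Suppose not. Then there are groups $\mathbb G_i$ on sets $V^{(i)}$, with $o_t(\mathbb G_i)\le r$, and invariant pseudo-distributions $\tau_i$ whose levels tend to infinity, such that no $\mathbb G_i$-invariant distribution satisfies (4) for $\tau_i$.

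*Step 1: arrange the counterexamples in a chain.* Since $s\le\ell\le r$, we may pass to a subsequence on which $\ell$ and $s$ are constant. The structures $\mathfrak S(\mathbb G_i)$ then share one finite language. The automorphism group of $\mathfrak S(\mathbb G_i)$ contains $\mathbb G_i$, so it has at most $o_4(\mathbb G_i)\le r$ orbits on 4-tuples. By Corollary 1(b), we may assume that $\mathfrak S(\mathbb G_i)$ embeds in $\mathfrak S(\mathbb G_{i'})$ whenever $i<i'$.

The vectors $z_i=(\mu(\tau_i),\hat h(\tau_i))$ lie in the compact box $[0,1]^{\ell q^t}\times[0,\log q]^s$. After passing to a further subsequence, they converge to a point $z^*=(\mu^*,h^*)$.

*Step 2: every group in the chain realizes the limit.* Fix $i$ and let

$$K_i=\{(\mu(p),h):\ p\text{ is a }\mathbb G_i\text{-invariant distribution},\ 0\le h_j\le h_j(p)\text{ for all }j\}.$$

This set is compact, because the invariant distributions form a compact set and $\mu$ and $h_j$ are continuous. For all sufficiently large $i'$, the level of $\tau_{i'}$ exceeds $|V^{(i)}|$, so Lemma 2 gives $z_{i'}\in K_i$. Letting $i'\to\infty$ gives $z^*\in K_i$.

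Thus for every $i$ there is a $\mathbb G_i$-invariant distribution $p_i$ with $\mu(p_i)=\mu^*$ and $h_j(p_i)\ge h^*_j$ for all $j$.

*Step 3: compare $p_i$ with $\tau_i$.* In a coordinate where $\mu^*$ is zero, the inequality $\mu^*\le(1+\varepsilon)\mu(\tau_i)$ holds for all $i$. In a coordinate where $\mu^*$ is positive, it holds for all large $i$, since $\mu(\tau_i)\to\mu^*$. Similarly, $h_j^*\ge\hat h_j(\tau_i)-\varepsilon$ for all large $i$. There are finitely many coordinates, so $p_i$ satisfies (4) for $\tau_i$ once $i$ is large. This is a contradiction. ∎

*Remark.* Theorem 2 applies to the lifting groups of all models in $\mathcal C(r,t,d,q)$, although that class restricts only the orbits on 4-tuples. Indeed, Corollary 1(a), applied to $(V;R_1,\dots,R_d)$, bounds $o_t(\mathbb A)$ in terms of $r,t,d$. We use this below without further comment.

## 5 Lifted Approximate MAP Inference

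**Theorem 3.** *For all $r,t,d,q$ and $\varepsilon>0$ there is a $k$ such that every model in $\mathcal C(r,t,d,q)$ satisfies*

$$\mathrm{LP}_k\le\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{LP}_k.$$

*In particular, its hard constraints are satisfiable if and only if $\mathrm{LP}_k<\infty$.*

*Proof.* The first inequality holds because (2) relaxes (1). For the second, take $k$ from Theorem 2, let $\tau$ attain (2), and let $p$ satisfy (4). All entries of $\bar c$ are nonnegative, and $\mu(p)$ vanishes wherever $\mu(\tau)$ does. Hence $\mathrm{OPT}\le\langle\bar c,\mu(p)\rangle\le(1+\varepsilon)\langle\bar c,\mu(\tau)\rangle$. ∎

The level does not depend on the weights, which may vary with $n$ and differ by any factor. For arity at most 4, and in particular for pairwise models, it does not depend on $d$ either, since Theorem 2 applies directly with $t=4$.

For fixed parameters and fixed $\varepsilon$, solving the ground relaxation gives a $(1+\varepsilon)$-approximation of OPT in polynomial time, without knowledge of the group. We do not know the required $k$. Lifting, however, gives an algorithm that does not need to know it.

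**Corollary 2.** *Fix $t$ and $q$. There is a polynomial-time algorithm that takes a model with rational or infinite costs, together with generators of its lifting group, and returns a value $L\le\mathrm{OPT}$. For every $r$ and $d$, it satisfies $\mathrm{OPT}\le(1+o(1))L$ as $n\to\infty$, uniformly over $\mathcal C(r,t,d,q)$.*

*Proof.* Let $k$ be the largest integer $k\ge t$ with $o_k(\mathbb A)(kq)^k\le n$, or let $k=t$ if there is none. Return $\mathrm{LP}_k$.

Orbit representatives can be built one coordinate at a time. For each representative tuple, compute its pointwise stabilizer and append one point from each orbit of that stabilizer. Stabilizers, orbits and transversals are computable in polynomial time [22], and the transversals map any tuple to its representative. So we can find $k$, write down the program of Section 3.2 and solve it in polynomial time.

By Corollary 1(a), the chosen $k$ tends to infinity with $n$, uniformly over the class. Since $\mathrm{LP}_k$ is nondecreasing in $k$, Theorem 3 gives the claim. ∎

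## 6 Lifted Approximate Marginal Inference

### 6.1 The Log-Partition Function

The variational principle [23] states that $\log Z=\max_p\{H(p)-\mathbb E_pE\}$. When $Z>0$, the maximum is attained at $\mathcal F$, which is $\mathbb A$-invariant. Its lifted relaxation is the concave maximization problem

$$\mathrm{UB}_k=\max\{\hat H(\tau)-\langle\bar c,\mu(\tau)\rangle:\ \tau\text{ is }\mathbb A\text{-invariant of level }k\}.\tag{5}$$

The minimum in (3) needs only one set $S$ from each orbit. So for each $k$, this program also has bounded size on $\mathcal C(r,t,d,q)$.

**Theorem 4.** *For all $r,t,d,q$ and $\varepsilon>0$ there is a $k$ such that the following holds for every model in $\mathcal C(r,t,d,q)$. If $Z=0$ then $\mathrm{UB}_k=-\infty$. Otherwise,*

$$\log Z\le\mathrm{UB}_k\le\log Z+\varepsilon\,(n+|\log Z|).$$

*Proof.* When $Z>0$, the lower bound follows from Lemma 1 applied to $\mathcal F$.

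Take $k$ from Theorem 2 with tolerance $\delta=\varepsilon/(1+\log q)$. Suppose $\mathrm{UB}_k>-\infty$. Let $\tau$ attain (5), let $C=\langle\bar c,\mu(\tau)\rangle$, which is finite, and let $p$ be the rounded distribution. Then

$$\log Z\ge H(p)-\langle\bar c,\mu(p)\rangle\ge\mathrm{UB}_k-\delta(n+C).\tag{6}$$

In particular $Z>0$. Finally, $C=\hat H(\tau)-\mathrm{UB}_k\le n\log q+|\log Z|$. Substituting this into (6) gives the upper bound. ∎

### 6.2 Marginals

An approximation to $\log Z$ need not determine the marginals near a phase transition. We show that it does determine them for most parameters, in the scaling where cost and entropy are comparable.

Fix the scope sets. For $\beta\in\mathbb R^{dq^t}$, use the tables $c_i(a)=n\beta_{i,a}/|R_i|$. For a distribution or pseudo-distribution, let

$$\nu_{i,a}=\frac1{|R_i|}\sum_{v\in R_i}\Pr[X_v=a],$$

and write $\nu(\beta)$ for this vector under $\mathcal F$. When $R_i$ is a single orbit, $\nu_{i,\cdot}(\beta)$ is the marginal of every individual factor in $R_i$.

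**Theorem 5.** *For all $r,t,d,q$ and $B,\varepsilon>0$ there is a $k$ with the following property. Fix the scope sets of a model in $\mathcal C(r,t,d,q)$ and draw $\beta$ uniformly from $[0,B]^{dq^t}$. With probability at least $1-\varepsilon$, every maximizer $\tau$ of (5) satisfies $\|\nu(\tau)-\nu(\beta)\|_\infty\le\varepsilon$.*

*Proof.* Let $\gamma=\varepsilon^2B/(4dq^t)$. Choose $\delta>0$ so small that $\eta=\delta(1+dB)$ satisfies $\delta+\eta/\gamma\le\varepsilon/2$. Take $k$ from Theorem 2 with tolerance $\delta$, and round a maximizer $\tau$ to $p$.

We have $\nu(p)\le(1+\delta)\nu(\tau)$, and each block $\nu_{i,\cdot}$ of either vector sums to one. Hence $\|\nu(p)-\nu(\tau)\|_\infty\le\delta$.

The function $f(\beta)=n^{-1}\log Z$ is defined and convex for all real $\beta$, with gradient $-\nu(\beta)$. Here $C\le ndB$, so (6) and $\mathrm{UB}_k\ge\log Z$ give $H(p)/n-\langle\beta,\nu(p)\rangle\ge f(\beta)-\eta$. Let $e$ be a coordinate vector. Using $p$ in the variational principle at $\beta\pm\gamma e$ gives

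$$f(\beta\pm\gamma e)-f(\beta)\ge\mp\gamma\,\nu_e(p)-\eta.$$

By convexity, the left side is at most $\mp\gamma\,\nu_e(\beta\pm\gamma e)$. Therefore

$$\nu_e(\beta+\gamma e)-\eta/\gamma\ \le\ \nu_e(p)\ \le\ \nu_e(\beta-\gamma e)+\eta/\gamma.$$

Put $w_e(\beta)=\nu_e(\beta-\gamma e)-\nu_e(\beta+\gamma e)\ge0$. The value $\nu_e(\beta)$ lies between these two terms, so $|\nu_e(\tau)-\nu_e(\beta)|\le w_e(\beta)+\varepsilon/2$.

Since $0\le\nu_e\le1$, the integral of $w_e$ over $\beta_e\in[0,B]$ is at most $2\gamma$. Thus $\mathbb E\sum_ew_e\le2\gamma dq^t/B=\varepsilon^2/2$. By Markov's inequality, $\sum_ew_e\le\varepsilon/2$ with probability at least $1-\varepsilon$. ∎

## 7 Which Domain Symmetries Suffice

### 7.1 A Characterization for Relational Models

A *relational model* over a finite domain $D$ has $m$ predicates of arities $a_1,\dots,a_m\le a$. Its variables are the ground atoms, so $V$ is the disjoint union of the sets $D^{a_i}$. A permutation group $\mathbb G$ on $D$ acts on $V$ by renaming constants. We call the model *$\mathbb G$-invariant* if $\mathbb G$ preserves its scope sets. An example is a quantifier-free Markov logic network whose formulas also mention observed relations preserved by $\mathbb G$.

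**Definition 3.** A class $\mathcal G$ of finite permutation groups is *approximately liftable* if, for all $m,a,t,d,q$ and $\varepsilon>0$, there is a $k$ such that $\mathrm{OPT}\le(1+\varepsilon)\mathrm{LP}_k$ for every $\mathbb G\in\mathcal G$ and every $\mathbb G$-invariant relational model with these parameters.

**Theorem 6.** *A class $\mathcal G$ is approximately liftable if and only if $\sup_{\mathbb G\in\mathcal G}o_4(\mathbb G)<\infty$. If the supremum is infinite, then for every $k$ some invariant model has $\mathrm{LP}_k=0<\mathrm{OPT}$. This model can be taken to have one Boolean 4-ary predicate and two ternary tables with costs in $\{0,1\}$.*

*Proof.* Suppose $o_4(\mathbb G)\le r$ on $\mathcal G$, and consider a $\mathbb G$-invariant model. Split each scope set according to the predicates in its $t$ positions. This gives at most $dm^t$ relations on $D$, each of arity at most $at$.

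Their common automorphism group $\mathbb G^*$ contains $\mathbb G$, so $o_4(\mathbb G^*)\le r$. Only finitely many languages arise, so Corollary 1(a) gives $o_{4a}(\mathbb G^*)\le b$ for some $b=b(r,m,a,t,d)$. The action of $\mathbb G^*$ on $V$ preserves the scope sets and has at most $m^4b$ orbits on $V^4$. The model therefore lies in $\mathcal C(m^4b,t,d,q)$, and Theorem 3 applies.

For the converse, we use a result of Grigoriev [14] and Schoenebeck [21]. For every $k$ there is an unsatisfiable system of equations $y_i+y_j+y_l=b$ over $\mathbb F_2$ with a level-$k$ pseudo-distribution under which every equation holds with probability one.

Let such a system have $N$ unknowns, and choose $\mathbb G\in\mathcal G$ with distinct orbits $P_1,\dots,P_N$ on $V=D^4$. For each equation $y_i+y_j+y_l=b$, put all of $P_i\times P_j\times P_l$ into a scope set $R_b$. The table $c_b$ charges 1 when its three arguments do not sum to $b$. This model is $\mathbb G$-invariant.

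An assignment of cost zero, restricted to one atom from each $P_i$, would solve the system. So $\mathrm{OPT}>0$. On the other hand, give every atom of $P_i$ the value $y_i$ and all other atoms the value 0. Any $k$ atoms involve at most $k$ unknowns, so this turns the pseudo-distribution of the system into a ground pseudo-distribution of level $k$ and cost zero. Hence $\mathrm{LP}_k=0$. ∎

### 7.2 Triples Are Not Enough

The group $\mathrm{PGL}_2(p)$ is sharply 3-transitive on the projective line. It has five orbits on triples, but at least $p-2$ orbits on 4-tuples, since it preserves cross-ratios. So 4 cannot be replaced by 3 in Theorem 6. For these groups the guarantee fails even additively, and even for binary pairwise models with a lifted graph of bounded size.

**Theorem 7.** *For every $\delta\in(0,1/2)$ there is a constant $b$ such that the following holds for every $k$. For some prime $p$, there is a $\mathrm{PGL}_2(p)$-invariant pairwise model with one Boolean ternary predicate, at most $b$ node and edge orbits, and $M>0$ edges with costs in $\{0,1\}$, for which*

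$$\mathrm{LP}_k\le\delta M\qquad\text{and}\qquad\mathrm{OPT}\ge(\tfrac12-\delta)M.$$

*Proof.* Fix a prime $w\equiv1\pmod4$ with $\sqrt w/(w+1)\le\delta$. For large primes $p\equiv1\pmod{4w}$, Lubotzky, Phillips and Sarnak [17] construct a symmetric set $\Sigma\subset\mathrm{PSL}_2(p)$ of size $w+1$. Its Cayley graph has girth at least $2\log_wp$ and smallest eigenvalue at least $-2\sqrt w$.

By sharp 3-transitivity, we may identify the triples of distinct points with $\mathrm{PGL}_2(p)$, on which the group acts by left multiplication. Join $g$ to $g\sigma$ for each $\sigma\in\Sigma$, and leave the other triples isolated. The edges form two copies of the Cayley graph. There are five node orbits and at most $w+1$ edge orbits. Use states $\pm1$, and charge 1 for each edge whose endpoints agree. The eigenvalue bound gives $\mathrm{OPT}\ge(\frac12-\frac{\sqrt w}{w+1})M$.

The pseudo-distribution is a noisy cut, following the idea of [12, 5]. Put $\rho=1-\delta$, choose an integer $\lambda\ge1$ with $2^k\rho^\lambda\le\delta$, and take $p$ so large that the girth exceeds $2^k\lambda$. A *join* of a node set $T$ is an edge set whose odd-degree nodes are exactly $T$. The symmetric difference of two distinct joins of $T$ contains a cycle, so $T$ has at most one join $J$ with $|J|\le\lambda$. Set $\alpha(T)=(-\rho)^{|J|}$ if this short join exists, and $\alpha(T)=0$ otherwise. For $|S|\le k$, define

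$$\tau_S(x)=2^{-|S|}\Big(1+\rho\sum_{\emptyset\ne T\subseteq S}\alpha(T)\prod_{v\in T}x_v\Big).$$

These functions sum to one and agree on intersections. It remains to check that they are nonnegative.

The short joins of subsets of $S$ have at most $2^k\lambda$ edges in total, so together with the nodes of $S$ they form a forest. Give one node in each component an independent uniform sign. Extend the signs so that the products along edges are independent with mean $-\rho$. Let $\pi$ be the resulting distribution on $\{\pm1\}^S$.

Under $\pi$, the mean of $\prod_{v\in T}x_v$ is $(-\rho)^{|J|}$ if the forest contains a join $J$ of $T$, and zero otherwise. This differs from $\alpha(T)$ by at most $\rho^\lambda$. Hence

$$\tau_S(x)\ge\rho\,\pi(x)+2^{-|S|}(\delta-2^k\rho^\lambda)\ge0.$$

Under $\tau$, the endpoints of each edge agree with probability $(1-\rho^2)/2\le\delta$. So $\mathrm{LP}_k\le\delta M$. ∎

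## 8 Conclusion

For models with bounded arity, state space and number of tables, a bounded number of orbits on 4-tuples makes lifted relaxations of bounded size arbitrarily accurate. This holds for the MAP cost in relative error, for the log-partition function within $\varepsilon(n+|\log Z|)$, and for factor-averaged marginals at most parameters in the scaling of Section 6.2. For relational models, the same condition characterizes the classes of domain symmetry groups with a uniform MAP guarantee.

Three questions remain open. The first is to bound the level explicitly. The second is to construct a near-optimal ground assignment in polynomial time. The third concerns orbits counted on the variables themselves, where Section 7 gives no converse: we do not know whether few orbits on pairs of variables already suffice for pairwise models.

## References

[1] U. Apsel, K. Kersting, and M. Mladenov. Lifting relational MAP-LPs using cluster signatures. *AAAI*, 2014.

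[2] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[3] H. H. Bui, T. N. Huynh, and S. Riedel. Automorphism groups of graphical models and lifted variational inference. *UAI*, 2013.

[4] H. H. Bui, T. N. Huynh, and D. Sontag. Lifted tree-reweighted variational inference. *UAI*, 2014.

[5] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali-Adams relaxations. *STOC*, 2009.

[6] G. Cherlin and E. Hrushovski. *Finite Structures with Few Types*. Annals of Mathematics Studies 152, Princeton University Press, 2003.

[7] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43, 1986.

[8] S. Dantchev and B. Martin. Rank complexity gap for Lovász-Schrijver and Sherali-Adams proof systems. *Computational Complexity*, 22, 2013.

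[9] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8, 1980.

[10] Y. Faenza, V. Verdugo, J. Verschae, and M. Villagra. Linear programming hierarchies collapse under symmetry. arXiv:2511.07766, 2025.

[11] M. R. Fellows and M. A. Langston. Nonconstructive tools for proving polynomial-time decidability. *J. ACM*, 35, 1988.

[12] W. Fernandez de la Vega and C. Kenyon-Mathieu. Linear programming relaxations of maxcut. *SODA*, 2007.

[13] A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. *AISTATS*, 2007.

[14] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

[15] G. Katona, T. Nemetz, and M. Simonovits. On a problem of Turán in the theory of graphs. *Mat. Lapok*, 15, 1964.

[16] O. Kuželka, Y. Wang, J. Davis, and S. Schockaert. Relational marginal problems: Theory and estimation. *AAAI*, 2018.

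[17] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

[18] M. Mladenov, A. Globerson, and K. Kersting. Efficient lifting of MAP LP relaxations using k-locality. *AISTATS*, 2014.

[19] A. Risteski. How to calculate partition functions using convex programming hierarchies: Provable bounds for variational methods. *COLT*, 2016.

[20] M. Romero, M. Wrochna, and S. Živný. Pliability and approximating Max-CSPs. *J. ACM*, 70, 2023.

[21] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.

[22] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[23] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.

[24] Y. Yoshida and Y. Zhou. Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems. *ITCS*, 2014.
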